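\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\dem}{\par\noindent{\bf Proof:}\par}
\newcommand{\fin}{\hfill$\square$\par\bigskip}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On locating a service facility and a rapid transit line\\ in near-quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the min-sum location of a service facility and a rapid transit line of given length, accessible at its endpoints, for $M$ weighted demand points in the rectilinear plane. We construct $O(M^2)$ candidate segments that include an optimal one, and solve the problem exactly in $O(M^2\log^2M)$ time on a real RAM with square roots. The previous bounds were cubic. We also show that $O(M^2)$ allocations of the demand suffice for all orientations of the line, and that this number is tight in the worst case.
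\end{abstract}

\section{Introduction}

Espejo and Rodr\'{\i}guez-Ch\'{\i}a \cite{ERC11} proposed to locate a service facility together with a rapid transit line that leads to it. D\'{\i}az-B\'a\~nez, Korman, P\'erez-Lantero and Ventura \cite{DB11,DB13} corrected the description of the solutions given there, and solved the problem for $M$ demand points in $O(M^3)$ time by examining $O(M^3)$ candidates. In \cite{ERCnote}, Espejo and Rodr\'{\i}guez-Ch\'{\i}a obtained a finite set of candidate endpoints from a condition on the slope of the line. Later papers treat other models: access at every point of the line \cite{DBfree}, the minimax criterion \cite{DBcenter}, and uniformly distributed trips \cite{CN26}. As far as we know, the cubic bounds have remained the best ones for the original model. Here we reduce the number of candidates to $O(M^2)$ and the running time to $O(M^2\log^2M)$.

The model is the following; see \cite{ERC11} for its motivation. Let $A=\{a_1,\ldots,a_M\}\subset\mathbb R^2$ be the demand points, where $a_i=(a_{i1},a_{i2})$ has weight $\omega_i>0$. The line is a segment of Euclidean length $\ell>0$. It is travelled at speed $k\ge1$, hence in time $\tau=\ell/k$. Elsewhere, travel time is rectilinear distance. The facility $x$ may be placed at one endpoint of the segment \cite{ERC11}, and the other endpoint $e$ is the entrance. The problem is
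\begin{equation}\label{prob}
\min\ f(e,x)=\sum_{i=1}^M\omega_i\min\{\|x-a_i\|_1,\ \|e-a_i\|_1+\tau\}
\qquad\text{s.t. }\|e-x\|_2=\ell .
\end{equation}
The users of the line are described by the captation region of \cite{ERC11}. It will be convenient to let indifferent points choose either route.

\begin{definition}
The captation region of a segment is $CR_{e,x}=\{a\in A:\|x-a\|_1\ge\|e-a\|_1+\tau\}$. An \emph{allocation} for the segment is a subset of $CR_{e,x}$ that contains every point for which this inequality is strict.
\end{definition}

Running times refer to the real RAM with square roots. No general position is assumed. We write $t_+=\max\{t,0\}$, and $[t]_y^z$ for the point of the interval $[y,z]$ nearest to $t$. The total weight of the points $a_i$ that satisfy a condition is denoted by $\omega\{\cdots\}$.

\section{Dominant solutions}

This section is devoted to the following result.

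\begin{theorem}\label{main}
For arbitrary demand points, positive weights, $\ell>0$ and $k\ge1$, the following statements hold, with absolute implied constants.
\begin{itemize}
\item[i)] There is a family $\mathcal R$ of $O(M^2)$ subsets of $A$ such that, for every vector $z$ with $\|z\|_2=\ell$, some minimizer of $f$ subject to $e-x=z$ has an allocation in $\mathcal R$.
\item[ii)] A set of $O(M^2)$ segments that contains an optimal solution of Problem \eqref{prob} can be constructed, and the problem solved, in deterministic time $O(M^2\log^2M)$.
\end{itemize}
\end{theorem}

\begin{remark}
The descriptions in \cite{DB11,ERCnote} come from local perturbations. They leave $O(M^2)$ one-parameter families of segments, each with $O(M)$ changes in the expression of $f$, and \cite{DB11} visits all these changes. Theorem \ref{main} rests instead on a monotonicity property of global minimizers. The bound in i) is tight by Theorem \ref{lower}.
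\end{remark}

We first write $f$ as a minimum of $M+1$ separable functions and prove the monotonicity property (Subsection \ref{sep}). After some technical results (Subsection \ref{tech}), we group the relevant segments into $O(M^2)$ blocks (Subsection \ref{blocks}). The blocks are processed according to the shape of the captation region (Subsections \ref{case1} and \ref{case2}). The distinction between the two shapes goes back to \cite{ERC11}. We also borrow three classical ideas: the comparison of minimizers of Topkis \cite{Top}, the telescoping count of Knuth and Yao \cite{Knuth,Yao}, and bisection in monotone matrices \cite{AKMSW}.

\subsection{Separation and monotonicity}\label{sep}

By the eight symmetries of the rectilinear norm, it suffices to treat
\[
e-x=(u,v)=\ell(\cos\theta,\sin\theta),\qquad 0\le\theta\le\pi/4 .
\]
A segment is then given by $(e_1,e_2,\theta)$; in computations an angle is stored as $(u,v)$. The functions $v$ and $u+v$ increase strictly with $\theta$, while $u$ and $u-v$ decrease strictly. Put
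\[
r=\frac{u+v-\tau}2,\quad \delta=\min\{v,r\},\quad p=e_1-r,\quad p'=p+\delta,\quad q=e_2-\delta,\quad c=p+e_2=p'+q .
\]
Since $0\le r\le u$, we have $x_1\le p\le p'\le e_1$ and $x_2\le q\le e_2$. We call these numbers the horizontal and the vertical \emph{marks}. The diagonal part of the boundary of the captation region joins $(p,e_2)$ to $(p',q)$. We treat two intervals of angles separately:
\begin{itemize}
\item[] Case 1: $u-v\ge\tau$. Here $\delta=v$ and $q=x_2$.
\item[] Case 2: $u-v\le\tau$. Here $\delta=r$ and $p'=e_1$.
\end{itemize}
If $k=1$, Case 2 covers all angles and Case 1 is omitted.

Number the points so that $c_i=a_{i1}+a_{i2}$ is nondecreasing, and let $s(c)=\#\{i:c_i\le c\}$. For $0\le s\le M$ and $h=1,2$ define
\[
W_s=\sum_{i>s}\omega_i,\qquad G_h(t)=\sum_i\omega_i|t-a_{ih}|,\qquad \Phi_h^s(t)=2\sum_{i>s}\omega_i(t-a_{ih})_+ ,
\]
and abbreviate $W=W_0$, $\Phi_h=\Phi_h^0$. The functions $\Phi_h^s$, $\Phi_h-\Phi_h^s$ and $G_h-\Phi_h^s$ are convex. We tabulate their values and slopes at all demand coordinates in $O(M^2)$ time. Each of them can then be evaluated anywhere in $O(\log M)$ time.

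\begin{lemma}\label{separ}
Let $F_s=X_s(e_1,\theta)+Y_s(e_2,\theta)$, where
\begin{align*}
X_s&=G_1(x_1)+\Phi_1(e_1)-(\Phi_1-\Phi_1^s)(p')-\Phi_1^s(p)-2W(r-\delta)-2W_s\delta,\\
Y_s&=G_2(x_2)+\Phi_2^s(e_2)-\Phi_2^s(q).
\end{align*}
Then $f\le F_s$ for every $s$, with equality for $s=s(c)$.
\end{lemma}
\dem
Let $\bar a_{ih}=[a_{ih}]_{x_h}^{e_h}$. Since $|x_h-a_{ih}|-|e_h-a_{ih}|=2\bar a_{ih}-x_h-e_h$,
\begin{equation}\label{gain}
\|x-a_i\|_1-\|e-a_i\|_1-\tau=2(\bar a_{i1}+\bar a_{i2}-c).
\end{equation}
Hence $f=G_1(x_1)+G_2(x_2)-2\sum_i\omega_i(\bar a_{i1}+\bar a_{i2}-c)_+$. With $\mu_i=[a_{i1}-p]_0^\delta$ and $\nu_i=[a_{i2}-q]_0^\delta$ we claim that
\[
(\bar a_{i1}+\bar a_{i2}-c)_+=(\bar a_{i1}-p')_++(\mu_i+\nu_i-\delta)_+ .
\]
If $\bar a_{i1}>p'$, then $p'<e_1$, so $q=x_2$ and both sides equal $\bar a_{i1}-p'+\nu_i$. Suppose that $\bar a_{i1}\le p'$. If $\bar a_{i1}<p$ or $\bar a_{i2}<q$, both sides vanish. Otherwise $\mu_i=\bar a_{i1}-p$ and $\nu_i=\bar a_{i2}-q$, and the claim follows from $c=p+q+\delta$.

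The map $t\mapsto[t]_0^\delta$ is nondecreasing, and $[\delta-t]_0^\delta=\delta-[t]_0^\delta$. Therefore $\mu_i+\nu_i-\delta$ is nonnegative if $c_i\ge c$ and nonpositive if $c_i\le c$. Thus
\[
\sum_i\omega_i(\mu_i+\nu_i-\delta)_+\ \ge\ \sum_{i>s}\omega_i(\mu_i+\nu_i-\delta),
\]
with equality for $s=s(c)$. It remains to substitute
\begin{gather*}
\mu_i=\delta-(p'-a_{i1})_++(p-a_{i1})_+,\qquad \nu_i=\delta-(e_2-a_{i2})_++(q-a_{i2})_+,\\
(\bar a_{i1}-p')_+=r-\delta-(e_1-a_{i1})_++(p'-a_{i1})_+ .
\end{gather*}
\fin

In particular, $f$ can be evaluated in $O(\log M)$ time. Moreover, $X_s$ and $Y_s$ are coercive in $e_1$ and $e_2$, because $f$ is coercive.

The distinct $h$-th coordinates of the demand points divide $\mathbb R$ into at most $M+1$ closed intervals, called \emph{gaps}. A \emph{curve} is the set of pairs $(e_h,\theta)$ at which a given mark equals a given $h$-th coordinate. We fix the following roles.
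\begin{center}
\begin{tabular}{lccc}
 & base coordinate $b$ & free coordinate & window marks\\ \hline
Case 1 & $e_1$ & $e_2$ & $p,\ p'$\\
Case 2 & $e_2$ & $e_1$ & $q,\ e_2$
\end{tabular}
\end{center}
The curves of the window marks are called \emph{tracks}; there are at most $2M$ of them. Given $(b,\theta)$, take the least value of the free coordinate that minimizes $f$, and mark the resulting quantities with a star. The \emph{label} of $(b,\theta)$ is $\lambda(b,\theta)=s(c^*)$. Lemma \ref{separ} gives at once:
\begin{itemize}
\item[(L)] If $s=\lambda(b,\theta)$, then $f$ and $F_s$, as functions of the free coordinate, have the same minimum and the same least minimizer.
\end{itemize}

\begin{lemma}\label{mono}
The label is nondecreasing in $b$ for fixed $\theta$, and monotone in $\theta$ along each track. In Case 2, moreover, $e_1^*$ is nonincreasing in $\theta$ along each track, and the least minimizer $\varepsilon_s(\theta)$ of $X_s(\cdot,\theta)$ is nonincreasing in $\theta$.
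\end{lemma}
\dem
Let $H_1,H_2$ be continuous, coercive, piecewise linear functions with $H_2'\le H_1'$ almost everywhere, and let $t_1$ be the least minimizer of $H_1$. For $t<t_1$ we have $H_2(t)-H_2(t_1)\ge H_1(t)-H_1(t_1)>0$. So decreasing the derivative cannot decrease the least minimizer.

In Case 1, use $c$ in place of the free coordinate, so that $x_2=c-p'$ and $e_2=c-p$. By Lemma \ref{separ}, almost everywhere
\[
\frac{\partial f}{\partial c}=-W+2\omega\{c_i\le c,\ a_{i2}<c-p'\}+2\omega\{c_i>c,\ a_{i2}<c-p\}.
\]
This is nonincreasing in $p$ and in $p'$, so $c^*$ is nondecreasing in both. Both marks increase with $b$. Along a track, one of them is constant and the other is monotone.

In Case 2 we have $c=e_1+q$ and, almost everywhere,
\[
\frac{\partial f}{\partial e_1}=G_1'(e_1-u)+2\omega\{c_i>e_1+q,\ e_1-r<a_{i1}<e_1\}.
\]
As a function of $(q,\theta)$, this is nonincreasing in $q$ and nondecreasing in $\theta$. Hence $e_1^*$ and $c^*=e_1^*+q$ are nondecreasing in $q$ and nonincreasing in $\theta$. Now $q$ increases with $b$, and along a track $q$ is constant or decreasing. Finally, $\partial X_s/\partial e_1=G_1'(e_1-u)+2\omega\{i>s,\ e_1-r<a_{i1}<e_1\}$ is nondecreasing in $\theta$.
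\fin

\subsection{Technical results}\label{tech}

Within either case, the difference of two horizontal marks, or of two vertical marks, is identically zero or strictly monotone in $\theta$. Indeed, a nonzero difference is a nonconstant affine function of one of $u$, $v$, $u+v$, $u-v$. Hence two distinct curves with the same $h$ meet at most once.

The angles of these meetings and the ends of the interval of angles are called \emph{critical}. There are $O(M^2)$ of them, and we keep them sorted. The open intervals between consecutive critical angles are called \emph{phases}. Later we will declare $O(M^2)$ further angles critical; the lemmas below are not affected.

A \emph{sinusoid} is a function $\gamma_0+\gamma_1u+\gamma_2v$ of $\theta$. Two distinct sinusoids agree at no more than two angles. A sinusoid is determined by three values, and its zeros and its minimum on an interval are found in constant time.

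\begin{lemma}\label{conv}
Let $P,Q$ be convex piecewise linear functions, with breakpoints in the set $S$ of $h$-th coordinates and with tabulated values and slopes. Suppose that $P(t-y)+Q(t)$ is coercive in $t$. Let $D(y)$ be its minimum and $t(y)$ its least minimizer.
\begin{itemize}
\item[i)] At least one of $t(y)-y$ and $t(y)$ belongs to $S$. If only one does, it remains constant as $y$ varies, for as long as the other stays in the interior of its gap. At a breakpoint of $D$, both belong to $S$.
\item[ii)] $D$ is convex and piecewise linear, and its $O(M)$ pieces can be listed in $O(M)$ time.
\item[iii)] Without this list, $D(y)$ and $t(y)$ can be computed in $O(\log M)$ time.
\end{itemize}
\end{lemma}
\dem
The least minimizer is the point with negative left derivative and nonnegative right derivative. It is therefore a breakpoint of one of the summands. These two derivatives do not change during the motion described in i), and $D$ is affine during that motion. This proves i). The epigraph of $D$ is the Minkowski sum of the epigraphs of $Q$ and $t\mapsto P(-t)$, and is obtained by merging their slopes. This proves ii).

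For iii), consider the sorted lists $S+y$ and $S$, with ties broken in a fixed way. We seek the first element of their merge after which the total slope is nonnegative. Let $t_1$ and $t_2$ be the middle remaining elements of the two lists, with $t_1$ the earlier one. Add the slope just after $t_1$ of its summand and the slope just before $t_2$ of the other summand. If the sum is nonnegative, the answer precedes $t_2$; otherwise it follows $t_1$. Either way, half of one list is discarded. When one list is exhausted, its contribution to the slope is known, and a binary search in the other list finishes the computation.
\fin

We use the following known facts. The convex hull of $N$ points of $\mathbb R^3$ can be built in $O(N\log N)$ time \cite{PH}. Within the same time it can be preprocessed so that any linear function is minimized over it in $O(\log N)$ time \cite{DK}. Suppose that each point is tagged with an angle, and store such a structure at each node of a balanced tree on the tags. After $O(N\log^2N)$ preprocessing, a linear function can be minimized in $O(\log^2N)$ time over the points whose tags lie in a given interval. We call this a \emph{range query}.

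\begin{lemma}\label{onevar}
Let $(y,\bar y)$ be $(u,v)$ or $(v,u)$. Let $H$ be a convex piecewise linear function that can be evaluated in $O(\log M)$ time and such that $H(y)$ is affine in $y$ on each phase. Consider $\psi=H(y)+\gamma_0+\gamma_1y+\gamma_2\bar y$ on a closed interval $K$ of angles.
\begin{itemize}
\item[i)] If $\gamma_2\le0$, then $\psi$ can be minimized in $O(\log^2M)$ time.
\item[ii)] If $\gamma_2>0$, the minimum is attained at an end of $K$ or at a breakpoint of $H$.
\item[iii)] If $H$ has $O(M)$ listed breakpoints, then after $O(M\log^2M)$ preprocessing of $H$, every such $\psi$ can be minimized on every $K$ in $O(\log^2M)$ time.
\end{itemize}
\end{lemma}
\dem
The function $\bar y=\sqrt{\ell^2-y^2}$ is concave. If $\gamma_2\le0$, then $\psi$ is convex in $y$. A binary search finds the best angle among the ends of $K$ and the critical angles in $K$. The minimum is attained in one of the two adjacent subintervals, on each of which $\psi$ is a sinusoid. If $\gamma_2>0$, then $\psi$ is concave in $y$ between breakpoints of $H$, which gives ii). For iii), combine i) and ii) with a range query on the points $(H(y),u,v)$ given by the breakpoints.
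\fin

The next lemma computes a monotone index without visiting all phases.

\begin{lemma}\label{trace}
Let $t$ and $t_1\le\cdots\le t_m$, with $m=O(M)$, be functions of $\theta$ such that $j(\theta)=\#\{i:t_i(\theta)\le t(\theta)\}$ is monotone. Let $(V_j,z_j)$, $0\le j\le m$, be pairs of functions such that, for every $\theta$, the pair of index $j(\theta)$ is lexicographically smallest and $z_{j(\theta)}(\theta)=t(\theta)$. Suppose that every $t_i$, $V_j$ and $z_j$ is a sinusoid on each phase and can be evaluated in $O(\log M)$ time. Then the step function $j$, including its values at the jumps, can be computed in $O(M\log^2M)$ time.
\end{lemma}
\dem
Suppose that $j$ is known at two angles and differs there by $\Delta$. If $\Delta=0$, it is constant between them. Otherwise, its value at an intermediate angle is found in $O(\Delta\log M)$ time: comparing $\Delta+1$ pairs gives $t(\theta)$, which we then compare with $\Delta$ of the $t_i$. Compute $j$ at the two extreme angles, and bisect the list of critical angles recursively. There are $O(\log M)$ levels, and the values of $\Delta$ on one level add up to at most $m$. This determines $j$ at all critical angles in $O(M\log^2M)$ time.

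Now take a phase whose end values differ by $\Delta>0$, and the corresponding $\Delta+1$ pairs. Apart from isolated angles, the lexicographic order of two pairs changes at most twice in the phase. So their lower envelope has $O(\Delta)$ pieces and can be computed in $O(\Delta\log M)$ time \cite{SA}. Collect its breakpoints and the isolated solutions of $z_j=t_j$ and $z_j=t_{j+1}$ for these indices, where $t_0=-\infty$ and $t_{m+1}=\infty$. This gives $O(\Delta)$ angles.

We claim that $j$ is constant on each open interval $K$ into which they cut the phase. Being monotone, $j$ has a constant value $j_0$ on some subinterval. There $(V_{j_0},z_{j_0})$ agrees with the piece of the envelope, so the two are identical pairs of sinusoids. Also $t_{j_0}\le z_{j_0}<t_{j_0+1}$ holds there, and hence on all of $K$. Thus $j=j_0$ on $K$ outside a finite set, and by monotonicity everywhere on $K$.

Finally, repeat the bisection on the collected angles together with one angle in each interval $K$. This costs $O(\Delta\log^2M)$, and $\sum\Delta\le m$.
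\fin

\begin{lemma}\label{labels}
In $O(M^2\log^2M)$ time one can compute the labels along all tracks and, in Case 2, the functions
\[
j_s(\theta)=\#\{\alpha:\alpha\le\varepsilon_s(\theta)\}+\#\{\alpha:\alpha\le\varepsilon_s(\theta)-r\},\qquad 0\le s\le M,
\]
where $\alpha$ runs over the distinct abscissas of $A$. These functions have $O(M^2)$ jumps in total.
\end{lemma}
\dem
By Lemma \ref{mono}, both terms of $j_s$ are nonincreasing. Let $t_1\le\dots\le t_m$ be the merge of the numbers $\alpha$ and $\alpha+r$; any $t_i$ is found in $O(\log M)$ time by selection in two sorted lists. Let $V_j$ and $z_j$ be the minimum and the least minimizer of $X_s(\cdot,\theta)$ on $[t_j,t_{j+1}]$. On that interval $X_s$ is $G_1(e_1-u)$ plus an affine function, so a binary search gives $V_j$ and $z_j$. During a phase, the order of the curves and the slopes of $X_s$ between them are fixed. Hence $z_j$ follows one curve, and $V_j,z_j$ are sinusoids. Lemma \ref{trace}, with $t=\varepsilon_s$, gives $j_s$. Declare the jumps of all the $j_s$ critical. Now $\varepsilon_s$ and $\min_{e_1}X_s$ are sinusoids on each phase and can be evaluated in $O(\log M)$ time.

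In Case 1, the same properties hold for the minimum and the least minimizer of $Y_s=(G_2-\Phi_2^s)(e_2-v)+\Phi_2^s(e_2)$, by Lemma \ref{conv}.

In either case, fix a track. Let $V_s$ be the minimum of $F_s$ over the free coordinate, and let $z_s$ be the value of $c$ at the least minimizer. By the above, these are sinusoids on each phase and can be evaluated in $O(\log M)$ time. By (L) and $F_s\ge f$, the pair indexed by the label is lexicographically smallest, and its second entry is $c^*$. Apply Lemma \ref{trace} with $t=c^*$ and $t_i=c_i$.

Altogether we have computed $O(M)$ monotone functions, each with $O(M)$ jumps.
\fin

From now on all these jumps are critical angles. Thus the labels of the tracks and the functions $j_s$ are constant on each phase.

\subsection{Blocks}\label{blocks}

A \emph{cell} is a pair $Z=(g,g')$ of gaps on the axis of the base coordinate. Its section $Z(\theta)$ is the closed interval of values $b$ for which the lower window mark lies in $g$ and the upper one in $g'$. The cell is \emph{present} if its section has nonempty interior. The window marks differ by $\delta$, which increases strictly, so a cell is present during a run of consecutive phases. Each finite end of its section follows a track, and changes track at most once. In a given phase, the sections of the present cells are the intervals into which the tracks divide $\mathbb R$.

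For a cell present in a phase, let $\lambda^-\le\lambda^+$ be the labels of the ends of its section, with the values $0$ at $-\infty$ and $M$ at $+\infty$. The cell is \emph{pure} in that phase if its section is bounded and $\lambda^-=\lambda^+$. Otherwise it is \emph{mixed}.

\begin{definition}
A pure (mixed) \emph{block} is a triple $(Z,s,J)$, where $J$ is the closure of a maximal run of consecutive phases in which $Z$ is present and pure (mixed) and $\lambda^-\le s\le\lambda^+$.
\end{definition}

\begin{proposition}\label{count}
There are $O(M^2)$ blocks, and they can be listed in $O(M^2\log^2M)$ time. Moreover:
\begin{itemize}
\item[i)] If $Z$ is present at a noncritical angle $\theta$ and $b\in Z(\theta)$, there is a block $(Z,\lambda(b,\theta),J)$ with $\theta\in J$.
\item[ii)] A phase belongs to at most one pure block with a given $Z$, and to at most four mixed blocks with a given $s$.
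\end{itemize}
\end{proposition}
\dem
Statement i) follows from the monotonicity of the label in $b$. In one phase, the intervals $[\lambda^-,\lambda^+]$ of the present cells are placed end to end in $[0,M]$. So $s$ lies in at most two nondegenerate ones. As there are two unbounded sections, ii) follows. For the same reason, the first phase belongs to $O(M)$ blocks.

Let $\theta$ be a critical angle between phases $I$ and $I'$. For a track $L$, let $\Delta(L,\theta)$ be the absolute difference of its labels in $I$ and $I'$. By Lemma \ref{mono}, its label at $\theta$ lies between these two, and $\sum_\theta\Delta(L,\theta)\le M$. We count the blocks of a cell $Z$ that start at $\theta$.
\begin{itemize}
\item[(a)] Suppose that $Z$ is present in $I'$ but not in $I$. Its two bounding tracks $L,L'$ meet at $\theta$, so they have the same label there. At most $1+\Delta(L,\theta)+\Delta(L',\theta)$ blocks start. This happens at most once for each cell.
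\item[(b)] Suppose that $Z$ is present in both phases. Its lower tracks $L$ in $I$ and $L'$ in $I'$ are equal or meet at $\theta$. Hence $\lambda^-$ changes by at most $\Delta(L,\theta)+\Delta(L',\theta)$, and similarly for $\lambda^+$. One block starts for each new value in $[\lambda^-,\lambda^+]$. At most one more starts if $Z$ changes between pure and mixed, and such a change requires a change of $[\lambda^-,\lambda^+]$.
\end{itemize}
A track bounds two cells in each phase. The number of blocks is therefore
\[
O\Big(M^2+\sum_{L}\sum_\theta\Delta(L,\theta)\Big)=O(M^2).
\]
To list them, apply Lemma \ref{labels} and scan, for each cell, the jumps on the at most four pieces of track that bound it.
\fin

Let $\varphi(\theta)$ be the minimum of $f$ over the segments of angle $\theta$. It is continuous, since $f$ is Lipschitz. The \emph{canonical segment} of angle $\theta$ is the minimizer with least base coordinate and, subject to this, least free coordinate. If $\theta$ is noncritical, Proposition \ref{count} i) assigns to it a block $(Z,s,J)$ with $b\in Z(\theta)$ and $s=s(c)$.

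A \emph{subproblem} consists of a closed interval $K$ of angles, a feasible segment for each $\theta\in K$, and a continuous function $\psi$ on $K$ that bounds from above the value of $f$ at these segments. Its \emph{candidate} is the segment at a minimizer of $\psi$. A list of subproblems is \emph{complete} if, for every noncritical $\theta$, one of them has $\theta\in K$ and $\psi(\theta)=\varphi(\theta)$. By the continuity of $\varphi$, the best candidate of a complete list is optimal among all segments of the case considered.

\subsection{Case $u-v\ge\tau$}\label{case1}

Let $T_s(v)=\min_{e_2}Y_s$. By Lemma \ref{conv}, $T_s$ is convex and has $O(M)$ breakpoints; those in our interval occur at critical angles. We preprocess all the $T_s$ as in Lemma \ref{onevar} iii).

For a block $(Z,s,J)$ with $Z=(g,g')$, replace the concave terms $-\Phi_1^s(p)$ and $-(\Phi_1-\Phi_1^s)(p')$ of $X_s$ by the affine functions that agree with them on $g$ and $g'$. The result $\widehat X$ satisfies $\widehat X\ge X_s$ everywhere, with equality for $e_1\in Z(\theta)$. Since $p'=p+v$ and $2(r-\delta)=u-v-\tau$,
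\begin{equation}\label{xhat}
\widehat X=\Gamma+\kappa p+\gamma v+\gamma_0,\qquad \Gamma=G_1(x_1)+\Phi_1(e_1)-Wu .
\end{equation}
The constants $\kappa,\gamma,\gamma_0$ depend on the block, but the function $\Gamma$ does not.

For any $(e_1,\theta)$, choosing $e_2$ to minimize $Y_s$ gives a segment with $f\le\widehat X+T_s$. If the block is assigned to the canonical segment of angle $\theta$, then $\widehat X+T_s=\varphi(\theta)$ at its coordinate $e_1$, by (L). Consequently this $e_1$ minimizes $\widehat X(\cdot,\theta)$, and every minimizer of $\widehat X(\cdot,\theta)$ yields an optimal segment of angle $\theta$. So the canonical $e_1$ is the least minimizer of $\widehat X(\cdot,\theta)$.

\begin{theorem}\label{t1}
In Case 1, the candidates of a complete list of $O(M^2)$ subproblems can be found in $O(M^2\log^2M)$ time. Moreover, $O(M^2)$ subsets of $A$ provide allocations for the canonical segments of all noncritical angles.
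\end{theorem}
\dem
\emph{Mixed blocks.} Cut $J$ at the breakpoints of $T_s$. By Proposition \ref{count} ii), each breakpoint cuts at most four blocks, so we obtain $O(M^2)$ intervals $K$. On each of them take $\psi=\min_{e_1}\widehat X+T_s$. These subproblems attain $\varphi(\theta)$ whenever the canonical segment is assigned to a mixed block.

On $K$ the function $T_s$ is affine in $v$. Thus $\psi$ is $D(u)$ plus a sinusoid, where
\[
D(u)=\min_t\{G_1(t-u)+\Phi_1(t)+\kappa t\}.
\]
By Lemmas \ref{conv} and \ref{onevar}, either $\psi$ is minimized directly in $O(\log^2M)$ time, or its minimum is attained at an end of $K$ or at a breakpoint of $D$. At a breakpoint, the minimizing pair $(e_1,\theta)$ is a \emph{vertex}, meaning that both $x_1$ and $e_1$ are abscissas of $A$. It is therefore enough to evaluate the ends of $K$, and to minimize $\widehat X+T_s$ over all vertices with angle in $K$. By \eqref{xhat}, on these vertices $\widehat X+T_s$ is an affine function of $(\Gamma,p,v)$. There are $O(M^2)$ vertices, and their points $(\Gamma,p,v)$ do not depend on the block. One structure for range queries, built in $O(M^2\log^2M)$ time, thus serves all these subproblems in $O(\log^2M)$ time each.

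\emph{Pure blocks.} Cut the curves of $x_1$ and $e_1$ at their meetings with all curves of horizontal marks. This gives $O(M^2)$ open \emph{edges}, each contained in a single cell. Along an edge, every $\widehat X$ is a sinusoid. Pair a pure block $(Z,s,J)$ with an edge $E$ if
\begin{itemize}
\item[(a)] $E$ lies in $Z$ and $J$ contains the first phase of $E$, or
\item[(b)] $E$ carries the least minimizer of $\widehat X$ in the first phase of $J$.
\end{itemize}
Rule (a) gives at most one pair per edge, by Proposition \ref{count} ii). Rule (b) gives one pair per block, by Lemma \ref{conv}. Each pair is found by binary search. Its subproblem is $\psi=\widehat X|_E+T_s(v)$ on the closed interval of angles common to $E$ and $J$. Lemma \ref{onevar} iii) solves it in $O(\log^2M)$ time.

Suppose that the canonical segment of a noncritical angle $\theta$ is assigned to a pure block $(Z,s,J)$. Its coordinate $e_1$ is the least minimizer of $\widehat X$, so it lies on an edge $E$, and $E$ lies in $Z$. By Lemma \ref{conv} i), $E$ carries the least minimizer of $\widehat X$ throughout its length. If $E$ starts later than $J$, rule (a) pairs them; otherwise rule (b) does. The resulting subproblem has $\psi(\theta)=\varphi(\theta)$. Hence the list is complete.

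\emph{Allocations.} To each block associate
\[
R=\{a_i:a_{i1}\ge\sup g'\}\cup\{a_i:i>s,\ a_{i1}\ge\sup g\}.
\]
Using \eqref{gain}, we check that $R$ is an allocation whenever $p\in g$, $p'\in g'$ and $s=s(c)$. Let $a_i\in R$. If $a_{i1}\ge p'$, then $\bar a_{i1}+\bar a_{i2}\ge p'+x_2=c$. Otherwise $i>s$ and $p\le a_{i1}<p'$, so $\bar a_{i1}+\bar a_{i2}\ge\min\{c_i,p+e_2\}=c$.

Conversely, let $\bar a_{i1}+\bar a_{i2}>c$. Then $a_{i1}>p$, so $a_{i1}\ge\sup g$. This settles $i>s$. If $i\le s$ and $a_{i1}\le p'$, we would have $\bar a_{i1}+\bar a_{i2}\le\max\{c_i,p'+x_2\}=c$. So $i\le s$ implies $a_{i1}>p'$, and hence $a_{i1}\ge\sup g'$.
\fin

\subsection{Case $u-v\le\tau$}\label{case2}

In this case
\begin{equation}\label{f2}
F_s=G_1(x_1)+G_2(x_2)+\Phi_1^s(e_1)-\Phi_1^s(p)+\Phi_2^s(e_2)-\Phi_2^s(q)-2W_sr .
\end{equation}
For every abscissa $\alpha$ and every ordinate $\beta$ of $A$, we preprocess $G_1(\alpha-u)$ and $G_2(\beta-v)$ as in Lemma \ref{onevar} iii). We also cut each block $(Z,s,J)$ at the jumps of $j_s$, and call the parts \emph{subblocks}.

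\begin{lemma}\label{sub}
There are $O(M^2)$ subblocks.
\end{lemma}
\dem
Each of the $O(M^2)$ jumps cuts at most four mixed blocks. Consider a cut of a pure block $(Z,s,J)$ between phases $I$ and $I'$. Except for at most one cut per cell, the lower end of $Z$ follows the same track $L$ in both phases. This track has label $s$ in both, so $e_1^*=\varepsilon_s$ on it, by (L). Hence the integer
\[
\#\{\alpha:\alpha\le e_1^*\}+\#\{\alpha:\alpha\le e_1^*-r\}
\]
changes along $L$ between $I$ and $I'$. By Lemma \ref{mono} it is nonincreasing along the whole track, so it changes at most $2M$ times. The track and the phase $I$ determine the pure block. Thus there are $O(M^2)$ such cuts.
\fin

\begin{theorem}\label{t2}
The conclusions of Theorem \ref{t1} also hold in Case 2.
\end{theorem}
\dem
Fix a subblock $(Z,s,J)$ with $Z=(g,g')$. Both terms of $j_s$ are monotone, so both are constant on the phases of $J$. Hence there are gaps $g_e,g_p$ with $\varepsilon_s\in g_e$ and $\varepsilon_s-r\in g_p$ on these phases. In \eqref{f2}, replace the terms in $e_1,p,e_2,q$ by the affine functions that agree with them on $g_e,g_p,g',g$, respectively. We obtain
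\[
\widehat F=G_1(x_1)+\kappa_1x_1+G_2(x_2)+\kappa_2x_2+\text{a sinusoid},
\]
with constants $\kappa_1,\kappa_2$. The terms in $p$ and $q$ are concave, so $\widehat F\ge F_s\ge f$ whenever $e$ lies in the box $B=g_e\times g'$.

Let $\xi_h\in[-\infty,\infty]$ be the infimum of the points where the right derivative of $G_h(t)+\kappa_ht$ is nonnegative. For fixed $\theta$, the function $\widehat F$ is separable, convex, and coercive on $B$. Its coordinatewise least minimizer $\hat e(\theta)$ on $B$ is therefore obtained by projecting $\xi_1+u$ onto $g_e$ and $\xi_2+v$ onto $g'$. Let $\psi(\theta)$ be the minimum.

Suppose that the canonical segment of a noncritical angle $\theta\in J$ is assigned to the block of this subblock. By (L), it has $e_1=\varepsilon_s(\theta)$. So $e\in B$, and $\widehat F=F_s=\varphi(\theta)$ at $e$. Every minimizer of $\widehat F$ on $B$ is then optimal for the angle $\theta$. It follows that $e=\hat e(\theta)$ and $\psi(\theta)=\varphi(\theta)$.

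Cut $J$ into at most five intervals on which the two projections have a fixed form. On each of them, either $x_1=\xi_1$ or $e_1$ is a fixed end $\alpha$ of $g_e$; and either $x_2=\xi_2$ or $e_2$ is a fixed end $\beta$ of $g'$. We distinguish two situations.
\begin{enumerate}
\item If $x_1=\xi_1$ or $x_2=\xi_2$, then $\psi$ is a sinusoid, plus at most one of $G_1(\alpha-u)$ and $G_2(\beta-v)$. We take the interval as a subproblem, and solve it by Lemma \ref{onevar} iii).
\item If $\hat e=(\alpha,\beta)$, then $\psi$ is $G_1(\alpha-u)+G_2(\beta-v)$ plus a sinusoid. Keep only the closure of the part that lies in phases where the track $e_2=\beta$ bounds $Z$ and has label $s$. This part is an interval, by Lemma \ref{mono}. No canonical segment assigned to the block is lost, since such a segment has $e_2=\beta$ and label $s$.

Cut the kept interval at the breakpoints of $G_2(\beta-v)$. For fixed $\beta$, at most two kept intervals overlap on any open set of angles, because the track determines $s$ and bounds only two cells. So there are $O(M)$ cuts for each $\beta$. On each resulting interval, $\psi$ is $G_1(\alpha-u)$ plus a sinusoid, and Lemma \ref{onevar} iii) applies again.
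\end{enumerate}
By Lemma \ref{sub}, this is a complete list of $O(M^2)$ subproblems. Each is constructed and solved in $O(\log^2M)$ time.

Finally, associate with the subblock the set $R=\{a_i:i>s,\ a_{i1}\ge\sup g_p,\ a_{i2}\ge\sup g\}$. Its canonical segments have $p\in g_p$, $q\in g$ and $s=s(c)$. If $a_i\in R$, then
\[
\bar a_{i1}+\bar a_{i2}\ge\min\{c_i,\ a_{i1}+e_2,\ e_1+a_{i2},\ e_1+e_2\}\ge c .
\]
Conversely, $\bar a_{i1}+\bar a_{i2}>c$ implies $a_{i1}>p$ and $a_{i2}>q$. Then $c_i\ge\bar a_{i1}+\bar a_{i2}>c$, so $a_i\in R$. By \eqref{gain}, $R$ is an allocation.
\fin

\noindent{\bf Proof of Theorem \ref{main}:}\par
Apply Theorems \ref{t1} and \ref{t2} in each of the eight octants. Evaluating $f$ at all candidates gives ii). The same theorems give i) for all noncritical angles. A critical angle is a limit of noncritical ones. Their canonical segments are bounded, so a subsequence converges and has a common allocation $R\in\mathcal R$. The limit is optimal for its angle, by the continuity of $\varphi$. It has $R$ as an allocation, since this property is expressed by weak inequalities.
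\fin

\section{Lower bounds}

We first show that the size of the family in Theorem \ref{main} i) has the right order. We say that a point \emph{walks} or \emph{rides} when the first or the second term, respectively, attains its minimum in \eqref{prob}. The travel time is a $1$-Lipschitz function of the demand point for the rectilinear norm.

\begin{theorem}\label{lower}
For every $k>1$ and $n\ge1$ there is an instance with speed $k$ and $M=4n+1$ points in which every family $\mathcal R$ with the property of Theorem \ref{main} i) has at least $n^2$ members.
\end{theorem}
\dem
Let $\ell$ be large in terms of $n$ and $k$. Begin with the left points $(0,-i)$, $0\le i\le n$, and the right points $(\ell,i)$, $1\le i\le n$, all of weight one. Consider the $n^2$ directions with $u>0$ and $v=2m+t/n$, where $m,t\in\{0,\ldots,n-1\}$. For each of them, $\ell-u\to0$ as $\ell\to\infty$, and the optimal cost is at most $n\tau+O(n^2)$.

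If a left point rides, the cost is at least $(n+1)(\tau-n)$. If all left points walk and some right point walks, it is at least $n(\ell-n)$. Both amounts are too large. So at an optimum the left points walk and the right points ride, and $x$ is the median of the left points and of the right points translated by $-(u,v)$. This median is unique:
\[
x=(0,-m),\qquad e=(u,m+t/n),\qquad c=\frac{u+\tau}2+\frac t{2n}.
\]
Now add, for $0\le j<n$, the points
\[
b_j=\Big(\frac{\ell+\tau}2+\frac{2j+1}{4n},\ 0\Big),\qquad b'_j=\Big(\frac{\ell+\tau}2+j+\frac34,\ -n\Big),
\]
each of weight $\eta$. Their abscissas lie in $[0,u]$. By \eqref{gain}, at the segment above, $b_j$ strictly prefers to ride if $j\ge t$, and strictly prefers to walk otherwise. The same holds for $b_j'$ with the condition $j\ge m$. As $\eta\to0$, all optimal segments of the given direction converge to the segment above. Hence, for small $\eta$, any allocation of any of them determines $(m,t)$.
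\fin

For the running time we only obtain a relative bound, by a reduction in the manner of \cite{GO}. The problem 3SUM asks whether three sets of integers $S_1,S_2,S_3$ contain elements with $\sigma_1+\sigma_2=\sigma_3$.

\begin{theorem}\label{hard}
An instance of 3SUM with $n$ integers of absolute value at most $U$ reduces, in $O(n\log n)$ time, to comparing a threshold with the optimal value of an instance of Problem \eqref{prob}. This instance has $k=2$, $M=O(n)$, and rational data of $O(\log U)$ bits.
\end{theorem}
\dem
After translating $S_1$ and $S_2$ in opposite directions and doubling $U$, assume that $S_1\subset[-U,0]$ and $S_2\subset[0,U]$. For $h=1,2$, let $I_h$ be the convex hull of $S_h$, and let $Q_h$ be the piecewise linear interpolant of $t^2$ at $S_h$. Let $N(t)=\min_{\sigma\in S_3}(\sigma^2-2\sigma t)$. On $I_1\times I_2$ define
\begin{align*}
E(y,z)&=2Q_1(y)+2Q_2(z)+N(y+z)-(z-y)^2\\
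&=2\big(Q_1(y)-y^2\big)+2\big(Q_2(z)-z^2\big)+\dist(y+z,S_3)^2 .
\end{align*}
We have $Q_h(t)-t^2\ge\dist(t,S_h)^2$, and both sides vanish on $S_h$. So $\min E=0$ if the instance of 3SUM has a solution. Otherwise the three distances add up to at least $1$, and $\min E\ge1/3$.

Let $\ell=\Lambda U^3$ for a large absolute integer constant $\Lambda$, and let $\tau=\ell/2$. Disregard the length constraint for a moment, and put $x=(0,y)$ and $e=(\ell,z)$ with $(y,z)\in I_1\times I_2$. For $|t|\le U$, the points $(0,t)$, $(\ell,t)$ and $((\ell+\tau+t)/2,0)$ have travel times
\[
|y-t|,\qquad \tau+|z-t|,\qquad \tfrac12\big(\ell+\tau+z-y-|y+z-t|\big).
\]
Place points of these three kinds at the breakpoints of the convex functions $2Q_1$, $2Q_2$ and of the concave function $N$, with weights matching the changes of slope. Correct the linear terms by points of the first two kinds at the ends of $I_1$ and $I_2$. These \emph{light} points have total weight $O(U)$. Their cost is $2Q_1(y)+2Q_2(z)+N(y+z)+C_1$ for a known constant $C_1=O(U\ell)$.

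Add four \emph{heavy} points: $(0,t)$ with weight $2\ell$ for each end $t$ of $I_1$, and $(\ell-1,t)$ with weight $\ell$ for each end $t$ of $I_2$. Coinciding points are merged. If the first two walk and the last two ride, their cost at an arbitrary segment is
\begin{equation}\label{heavy}
C_2+4\ell|x_1|+4\ell\dist(x_2,I_1)+2\ell\dist(e_2,I_2)+2\ell|e_1-\ell+1|,
\end{equation}
for a known constant $C_2=\ell^2+O(U\ell)$. Put $C=C_1+C_2+2\ell$. For a feasible segment with $u>0$ and $v=O(U)$ we have
\begin{equation}\label{taylor}
2\ell(u-\ell)=-v^2+O(U^4/\ell^2).
\end{equation}
The light cost is $O(U)$-Lipschitz in $(e,x)$. Hence the feasible segment $x=(0,y)$, $e=(u,z)$ has cost $C+E(y,z)+O(U^3/\ell)$.

Conversely, take an optimal segment; its cost is at most $\ell^2+O(U\ell)$. If a left heavy point rides, the cost is at least $4\ell(\tau-U)$. If both walk and a right heavy point walks, it is at least $2\ell(\ell-1-U)$. Both are impossible, so \eqref{heavy} applies. It follows that $|e_1-\ell|$ and
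\[
\rho=|x_1|+\dist(x_2,I_1)+\dist(e_2,I_2)
\]
are $O(U)$, so $u>0$ and $v=O(U)$. Let $y,z$ be the projections of $x_2,e_2$ onto $I_1,I_2$. Expression \eqref{heavy} is at least $C_2+2\ell\rho+2\ell(u-\ell+1)$, and $v^2\le(z-y)^2+O(U\rho)$. By \eqref{taylor} and the Lipschitz bound,
\[
f\ge C+E(y,z)+\big(2\ell-O(U)\big)\rho-O(U^3/\ell).
\]
Therefore $\min f=C+\min E+O(1/\Lambda)$. For large $\Lambda$, the threshold $C+1/6$ decides the instance.
\fin

\begin{remark}
Theorem \ref{hard} does not show that the exponent $2$ in the running time is optimal. Indeed, 3SUM now has truly subquadratic algorithms \cite{AV26}, including a randomized one with running time $O(n^{1.921})$ \cite{S26}. The theorem shows that an $O(M^\gamma)$ algorithm for Problem \eqref{prob}, with $\gamma>1$, would solve 3SUM with the same exponent in the same model of computation. We leave open whether Problem \eqref{prob} has a subquadratic algorithm.
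\end{remark}

\end{document}
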